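# Approximate Identification and the Manipulability of Counterfactual Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robins and Richardson (2010) showed that the pure direct effect, which is identified under the Non-Parametric Structural Equation Model (NPSEM), equals an identified contrast between interventions on an expanded graph. We extend this reduction to every counterfactual mean on a DAG with finite state spaces, identified or not, and we determine its cost. If the NPSEM bounds on a mean are never wider than $w$, then the counterfactual lies, for every subject, within $Kw/2$ of an identified manipulable contrast. When all variables have $q$ levels and the nonzero in-degrees are $d_1\ge\dots\ge d_m$, with $m\ge2$, the best $K$ equals $q^\kappa$ up to logarithmic factors, where $\kappa=1+\frac12\sum_{i\ge3}(d_i+1)$. The same rate describes how much wider the bounds can be under the single-world model for the expanded graph. With one mediator and $n$ treatment levels, the NPSEM can determine a mean in $[-1,1]$ to within $24/n$ while the single-world bounds are almost vacuous. The order $1/n$ is optimal.

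## 1 Introduction

Many causal analyses end with an interval. An investigator who has recorded smoking, blood pressure and myocardial infarction may want the mean of a quantity involving several counterfactuals for the same subject. Even an unlimited sample may only confine this mean between two bounds, whose distance depends on the causal model. When the bounds are close, one would like to know whether this is due to assumptions that an experiment could check.

For the pure direct effect (PDE) of Robins and Greenland (1992) there is a well-known answer. The PDE is identified under the NPSEM (Pearl, 2001), but not under the single-world FFRCISTG model of Robins (1986). Robins and Richardson (2010), hereafter RR, divided the treatment into two components and wrote the PDE as a contrast between interventions on them. They proved that the original data identify this contrast under four models for the expanded graph: the agnostic model of Spirtes et al. (1993), the Minimal Counterfactual Model (MCM), the FFRCISTG model and the NPSEM. They also conjectured (§5.1) that such a reduction exists quite generally for NPSEM-identified effects of interventions in identifiable sub-populations.

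Later work has widened its scope. Shpitser and Tchetgen Tchetgen (2016) showed that responses to path interventions are identified under the NPSEM only if they can be expressed through edge interventions. Malinsky et al. (2019) and Robins et al. (2022) developed the expanded-graph treatment of path-specific effects, with hidden variables. Correa et al. (2021) gave an identification algorithm for conjunctions of nested counterfactual events, and Raghavan and Bareinboim (2026) related their identification to the distributions that can be physically sampled. Nabi and Benkeser (2026) offer another single-world representation of mediation effects. For one treatment and one response, Koch and Imai (2025) showed that a counterfactual loss has an identified mean exactly when it is additive in the potential outcomes.

These characterizations concern point identification. Bounds have been derived under each kind of model for particular parameters (RR, Appendix C; Tchetgen Tchetgen and Phiri, 2014; Miles et al., 2017). To our knowledge, the two kinds have not been compared over all counterfactual means.

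We give a quantitative form of the reduction. Every counterfactual can be approximated, subject by subject, by an identified manipulable contrast, with error proportional to the greatest width of its NPSEM bounds. Width zero gives the theorem of RR, and their conjecture for all means. Our main result, Theorem 10, determines the best constant of proportionality, up to logarithmic factors, for every DAG whose variables have a common number of levels. The lower bounds show that the NPSEM can give far narrower bounds than the single-world model for the expanded graph, although the two models identify exactly the same means.

Mathematically, we ask whether a function that is nearly additive in each of several arguments is near a function that is additive in all of them. For Hamming distance the analogous question is the robustness of tensor product codes (Ben-Sasson and Sudan, 2006; Valiant, 2005). For the uniform norm and two arguments it is related to the three-space problem for Banach spaces, from which we borrow a doubling argument of Enflo et al. (1975).

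Section 2 sets out the models, Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 collects the results. The Appendix treats a binary mediator and response.

## 2 Causal Models for the Original and Expanded Graphs

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\|h\|$ for the uniform norm of a function and $\|\rho\|_1$ for the total variation norm of a signed measure.

### 2.1 NPSEMs and counterfactual means

Let $G$ be a DAG with vertices $V_1,\dots,V_M$, all observed except in §3.3. Suppose $V_i$ has $q_i\ge2$ levels and its parents have $n_i$ joint configurations. Number the vertices so that $V_1,\dots,V_m$ are those with at least one parent, and assume $m\ge1$. The numbering need not be topological.

The *table* $T_i$ lists the one-step-ahead counterfactuals of $V_i$. Its entry $T_i(a)$ is the value of $V_i$ when its parents are set to $a$. Let $\Omega_i$ be the set of possible tables and let $\Omega=\prod_i\Omega_i$. By recursive substitution, every factual, counterfactual or nested counterfactual variable is a function of $T=(T_1,\dots,T_M)$. A *counterfactual mean* is a parameter $E[h(T)]$, where $h:\Omega\to\mathbb R$ is arbitrary.

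The NPSEM states that the tables are mutually independent. A positive factual density $f$ then determines, and is determined by, the margins
$$\Pr(T_i(a)=b)=f_i(b\mid a),$$
where $f_i$ is the conditional density of $V_i$ given its parents.

### 2.2 The expanded graph

Form $G_{ex}$ by inserting on each edge $V_j\to V_i$ a new vertex that is a deterministic copy of $V_j$. We call these vertices *components*. An intervention on all components is a list $a=(a_1,\dots,a_M)$ of parent configurations, which need not agree with one another. Its outcome is
$$V(a)=(T_1(a_1),\dots,T_M(a_M)).$$

By Theorem 1 of RR, the FFRCISTG model requires that, for each assignment of values to all vertices, the one-step-ahead counterfactuals selected by that assignment be mutually independent. On $G_{ex}$ this says
$$T_1(a_1),\dots,T_M(a_M)\ \text{ are mutually independent, for every } a. \tag{1}$$

The MCM is implied by the FFRCISTG model. In turn, it implies mutual independence of the indicators that the selected counterfactuals equal their assigned values (RR, Corollary 3). On $G_{ex}$ the value assigned to $V_i$ is unrelated to those assigned to its components, so this again gives (1). Thus the two models coincide on $G_{ex}$, and we call (1) the *expanded model*. It contains the NPSEM.

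For positive $f$, each of the four models for $G_{ex}$ gives
$$\Pr(V(a)=b)=\prod_i f_i(b_i\mid a_i). \tag{2}$$
This is the argument of RR: in the g-formula for $G_{ex}$, conditioning on the components entering $V_i$ is the same as conditioning on its original parents.

### 2.3 Manipulable contrasts and the width of bounds

Let $S$ be the space of *manipulable contrasts*
$$g(T)=\sum_{a,b}c_{a,b}\,I\{V(a)=b\}.$$
The mean of $g$ is a linear combination of intervention probabilities. It is therefore defined under all four models, and identified by (2).

We have $S=\bigotimes_iS_i$, where $S_i$ consists of the additive functions $t_i\mapsto\sum_a\phi_a(t_i(a))$. The dimension of $S_i$ is
$$D_i=n_i(q_i-1)+1.$$
For a vertex without parents, $S_i$ contains every function on $\Omega_i$.

**Definition 1** Let $w(h)$ be the supremum of $|E_Ph-E_Qh|$ over NPSEM laws $P,Q$ with the same positive factual density. Define $w_{ex}(h)$ likewise for the expanded model, and put $\Delta(h)=\min_{g\in S}\|h-g\|$. Let $K$ and $K_{ex}$ be the least constants such that, for all $h$,
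$$2\Delta(h)\le K\,w(h),\qquad w_{ex}(h)\le K_{ex}\,w(h).$$

Both constants depend on $G$ and on the state spaces. By (2),
$$w(h)\le w_{ex}(h)\le2\Delta(h),$$
and none of these quantities changes if an element of $S$ is added to $h$. The indicator that two entries of $T_1$ agree has $w>0$. Hence
$$1\le K_{ex}\le K.$$
We shall bound $K$ from above and $K_{ex}$ from below.

Positivity may be dropped from the definition of $w$: mix the law of each table with the uniform law and pass to the limit. Thus $w(h)$ is the largest difference of means under two product laws whose entries have the same margins. This definition makes sense for any collection of tables.

**Example 1** The *mediation graph* has edges $X\to Z\to Y$ and $X\to Y$. Condition (1) says that $X$, $Z(x)$ and $Y(x',z)$ are mutually independent for all $x,x',z$. This is the FFRCISTG model in RR's nicotine example. Their reduction rests on
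$$Y(1,Z(0))=\sum_z I\{Z(0)=z\}\,Y(1,z)\in S.$$

**Example 2** Widths cannot be compared at each factual density separately. In the binary mediation graph take
$$h=I\{Z(0)=Z(1)\}\,(2Y(1,0)-1).$$
At the uniform density the NPSEM forces $Eh=0$. Now let $Y(1,0)=I\{Z(0)=Z(1)\}$, and let all other entries be independent fair coins. Then (1) holds and the factual density is uniform, but $Eh=1/2$.

## 3 Approximation by a Manipulable Contrast

We use the standard duality for a subspace $W$ of functions on a finite set:
$$\min_{g\in W}\|h-g\|=\max\Big\{\int h\,d\rho:\ \|\rho\|_1\le1,\ \rho\text{ annihilates }W\Big\}. \tag{3}$$

### 3.1 One table at a time

Let $S^{(i)}$ be the space of functions on $\Omega$ that belong to $S_i$ whenever the other tables are held fixed. Let $\delta_i(h)$ be the uniform distance from $h$ to $S^{(i)}$.

**Lemma 2** *If a signed measure $\rho$ on $\Omega_i$ annihilates $S_i$, then for every value $t_{-i}$ of the other tables,*
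$$\Big|\int h(t_i,t_{-i})\,d\rho(t_i)\Big|\le\tfrac12w(h)\|\rho\|_1. \tag{4}$$
*Furthermore,*
$$2\max_i\delta_i(h)\le w(h)\le2\sum_{i\le m}\delta_i(h).$$

*Proof:* Since $\rho$ annihilates $S_i$, it equals $\frac12\|\rho\|_1(P-Q)$ for two laws on $\Omega_i$ with the same margins. Give the other tables point masses at $t_{-i}$. This proves (4), and (3) then gives $\delta_i\le w/2$.

For the last inequality, pass between two product laws with the same margins by changing one factor at a time. Changing factor $i$ preserves the mean of every function in $S^{(i)}$, so it changes $Eh$ by at most $2\delta_i$. For $i>m$ we have $\delta_i=0$. □

**Lemma 3** *There is a linear projection from the functions on $\Omega_i$ onto $S_i$ whose uniform operator norm is at most*
$$\lambda_i=\min\{2n_i-1,\sqrt{D_i}\}.$$

*Proof:* Fix a table $t^\circ$. Let $t^{[a]}$ be $t^\circ$ with entry $a$ replaced by $t(a)$. The map taking $\phi$ to
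$$t\mapsto\sum_a\phi(t^{[a]})-(n_i-1)\phi(t^\circ)$$
has range in $S_i$, fixes $S_i$, and has norm at most $2n_i-1$.

Next take an orthonormal basis $(\chi_k)$ of $S_i$ under the uniform law. The function $\sum_k\chi_k^2$ does not depend on the basis. Relabelling the values of the entries preserves $S_i$ and the uniform law, and can carry any table to any other. So this function is constant, and equals its mean $D_i$. By Cauchy–Schwarz,
$$\|\phi\|\le\sqrt{D_i}\,\|\phi\|_{L^2}\qquad(\phi\in S_i). \tag{5}$$
The orthogonal projection therefore has uniform norm at most $\sqrt{D_i}$. □

Taking products of bases shows that (5) also holds on a tensor product of the spaces $S_i$, with the product of their dimensions in place of $D_i$.

**Theorem 4** *For every DAG, all finite state spaces and every numbering of $V_1,\dots,V_m$,*
$$K\le2\prod_{i=2}^m(\lambda_i+1)-1.$$

*Proof:* Let $\Pi_i$ be the projection of Lemma 3, acting on argument $i$. These projections commute, and $\Pi_1\cdots\Pi_m$ has range $S$. Hence $S=\bigcap_{i\le m}S^{(i)}$.

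Write $w=w(h)$. Let $\Delta_j$ be the distance from $h$ to $\bigcap_{i\le j}S^{(i)}$, attained at $g_j$. By Lemma 2 there is $u\in S^{(j+1)}$ with $\|h-u\|\le w/2$. The function $\Pi_{j+1}g_j$ lies in $\bigcap_{i\le j+1}S^{(i)}$, and
$$h-\Pi_{j+1}g_j=(h-u)+\Pi_{j+1}(u-g_j).$$
Thus $\Delta_{j+1}\le w/2+\lambda_{j+1}(\Delta_j+w/2)$. For any $A\ge1$ it follows that
$$\Delta_j+\tfrac w2\le Aw\quad\Longrightarrow\quad\Delta_{j+1}+\tfrac w2\le(\lambda_{j+1}+1)Aw. \tag{6}$$
By Lemma 2 we may start at $j=1$ with $A=1$. □

In the mediation graph with $n$ treatment levels, taking $V_1=Y$ gives $K\le4n-1$, whatever the state spaces of $Z$ and $Y$. For a binary treatment, therefore, the widest bounds under the expanded model are at most seven times as wide as the widest under the NPSEM.

### 3.2 Two tables at once

Theorem 4 pays a factor $\lambda_i+1$ for every table but one. To obtain the correct rate, we must treat a second table without projecting. Put $\tau_i=(q_i+\log n_i)^{1/2}$.

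**Theorem 5** *If $m\ge2$, then for all finite state spaces and every numbering of $V_1,\dots,V_m$,*
$$K\le C\,\tau_1\tau_2\log(D_1D_2)\prod_{i=3}^m(\lambda_i+1).$$

*Proof:* Put $D=D_1D_2$. By (6), it suffices to prove $\Delta_2\le C\tau_1\tau_2(\log D)\,w(h)$. Fixing the other tables does not increase $w$, so we may take $h$ to be a function on $\Omega_1\times\Omega_2$. Theorem 4 covers the case $w(h)=0$, so we scale to $w(h)=1$. By the same theorem, we may subtract an element of $S_1\otimes S_2$ and assume $\|h\|\le D$.

*An almost bilinear extension.* Give the dual space $S_i^*$ the norm dual to the uniform norm. Each $x\in S_i^*$ is represented by a signed measure of total variation $\|x\|$. Among such measures, let $\mu_i(x)$ be the one of least Euclidean norm. The map $\mu_i$ is semialgebraic, hence measurable, and $\mu_i(sx)=s\mu_i(x)$ for real $s$. The evaluation functional $\mathrm{ev}_t$ is sent to the point mass at $t$, since a representing measure of norm one is a probability with degenerate margins.

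Define
$$H(x,y)=\iint h\,d\mu_1(x)\,d\mu_2(y).$$
Then $H$ is homogeneous and odd in each argument, and $|H(x,y)|\le D\|x\|\|y\|$.

The measure $\mu_1(x+x')-\mu_1(x)-\mu_1(x')$ annihilates $S_1$ and has norm at most $2(\|x\|+\|x'\|)$. So (4) gives
$$|H(x+x',y)-H(x,y)-H(x',y)|\le(\|x\|+\|x'\|)\|y\|.$$
The same holds in the second argument. Combining the two,
$$\begin{aligned}
&|H(x+x',y+y')-H(x,y)-H(x,y')-H(x',y)-H(x',y')|\\
&\qquad\le2(\|x\|+\|x'\|)(\|y\|+\|y'\|).
\end{aligned} \tag{7}$$

Identify $x\in S_i^*$ with the array $x(a,b)=x(I\{t(a)=b\})$. We claim that
$$\|x\|\le\max_a\sum_b|x(a,b)|. \tag{8}$$
Let $L$ be the right side. All rows have the same sum $s$. Each row is therefore a difference of nonnegative vectors of masses $(L+s)/2$ and $(L-s)/2$, obtained by padding its positive and negative parts equally. Take two multiples of product laws that have these vectors as margins. Their difference represents $x$ and has norm at most $L$, proving (8).

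*Doubling.* We may assume $\Delta_2>0$. By (3), $\Delta_2=\int h\,d\nu$ for some $\nu$ of norm one that annihilates $S_1\otimes S_2$. Draw $(t_1,t_2)$ from $|\nu|$ and set
$$\xi=\operatorname{sign}\nu(t_1,t_2)\,\mathrm{ev}_{t_1},\qquad\zeta=\mathrm{ev}_{t_2}.$$
Then $EH(\xi,\zeta)=\Delta_2$, and $E[\xi(a,b)\zeta(a',b')]=0$ for all indices.

Take independent copies $(\xi_j,\zeta_j)$ and independent standard normal variables $\gamma_j$. Put
$$(x_k,y_k)=2^{-k/2}\sum_{j\le2^k}\gamma_j(\xi_j,\zeta_j),\qquad\alpha_k=EH(x_k,y_k).$$
Homogeneity gives $\alpha_0=\Delta_2$.

For each row $a$ and each choice of signs, $\sum_b\pm x_k(a,b)$ is standard normal. There are $n_12^{q_1}$ such sums. By Jensen's inequality and $E\exp(\gamma_1^2/4)=\sqrt2$, the expected largest square of $J$ standard normal variables is at most $4\log(\sqrt2J)$. With (8), this yields
$$E\|x_k\|^2\le4\tau_1^2,\qquad E\|y_k\|^2\le4\tau_2^2. \tag{9}$$

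The pair $(x_{k+1},y_{k+1})$ has the law of $(x_k+x_k',\,y_k+y_k')/\sqrt2$, where primes denote an independent copy. The cross terms $H(x_k,y_k')$ and $H(x_k',y_k)$ have mean zero, by independence and symmetry. Hence (7), (9) and Cauchy–Schwarz give
$$|\alpha_{k+1}-\alpha_k|\le16\tau_1\tau_2. \tag{10}$$

*The last term.* The vector $(\xi,\zeta)$ has $p=n_1q_1+n_2q_2\le2D$ coordinates, each bounded by one in absolute value. Let $\Sigma$ be its second-moment matrix, and let $\hat\Sigma$ be the empirical version based on $2^k$ copies. Bounding the operator norm by the Frobenius norm gives
$$E\|\hat\Sigma-\Sigma\|_{op}\le p\,2^{-k/2}.$$

Let $\Gamma$ be an independent standard normal vector in $\mathbb R^p$, and set
$$(x,y)=\Sigma^{1/2}\Gamma,\qquad(x',y')=(\hat\Sigma^{1/2}-\Sigma^{1/2})\Gamma.$$
Both vectors lie in $S_1^*\times S_2^*$, and their sum has the law of $(x_k,y_k)$. The signed row sums of $x$ and $y$ are again standard normal, so $x$ and $y$ satisfy (9). Since $\Sigma$ is block diagonal, $x$ and $y$ are independent, and so $EH(x,y)=0$.

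Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_{op}^2\le\|A-B\|_{op}$ (Bhatia, 1997, Theorem X.1.1). Together with (8), this bounds both $E\|x'\|^2$ and $E\|y'\|^2$ by $p^32^{-k/2}$. Choose the least $k$ with $2^k\ge p^6D^4$. Then $k\le C\log D$, and both moments are at most $D^{-2}$.

Now apply (7), using $|H(x,y)|\le D\|x\|\|y\|$ for the three terms with a primed argument:
$$|\alpha_k|\le(2\tau_1+2\tau_2+1)+2(2\tau_1+1)(2\tau_2+1)\le23\tau_1\tau_2.$$
By (10), $\Delta_2=\alpha_0\le(16k+23)\tau_1\tau_2$, as required. □

### 3.3 Hidden variables and exact identification

Suppose $G^+$ is obtained from $G$ by adding hidden parentless variables $U$ with finite state spaces, and that the joint density of $(U,V)$ is positive. Let $T_i(a)$ be the value of $V_i$ when its observed parents are set to $a$. Expand only the edges between observed variables.

For an observed density $f$, let $\mathcal I(f)$ be the set of values of $Eh$ allowed by the NPSEM for $G^+$. Let $\mathcal I_{ex}(f)$ be the set allowed by the MCM for its expansion. The quantities $K$ and $w(h)$ continue to refer to $G$.

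**Corollary 6**

(a) *We have $\mathcal I(f)\subseteq\mathcal I_{ex}(f)$, and every point of $\mathcal I_{ex}(f)$ is within $Kw(h)$ of $\mathcal I(f)$. Moreover, $w(h)\le\sup_f\operatorname{diam}\mathcal I(f)$.*

(b) *If $Eh$ is identified under the NPSEM for $G^+$, then $h\in S$. This manipulable contrast is identified under all four models for the expanded graph.*

*Proof of (a):* The inclusion holds because an NPSEM is an MCM. Each of the four models gives
$$\Pr(V(a)=b)=\sum_uf(u)\prod_if_i(b_i\mid a_i,u).$$
Given a member of any of them, construct an NPSEM by drawing all one-step-ahead counterfactuals independently from its conditional densities. This preserves the observed density and the mean of every $g\in S$. If the original member is an MCM law, the construction changes $Eh$ by at most $2\Delta(h)\le Kw(h)$. The last assertion follows by considering NPSEM laws in which $U$ has no effect.

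*Proof of (b):* By (a), $w(h)=0$, so $h\in S$ by Theorem 4. The construction above shows that, in each model, the contrast equals its value under an NPSEM with the same observed density. That value is unique by hypothesis. □

Suppose now that $B\subseteq\Omega$ is a sub-population for which both $\Pr(B)$ and $E[h\mid B]$ are identified. Then (b) applies to $I_B$ and $hI_B$, so $E[h\mid B]$ is a ratio of identified manipulable contrasts. This proves the conjecture of RR for means in such sub-populations.

## 4 Means for which the NPSEM Gives Much Narrower Bounds

### 4.1 Laws that no experiment can distinguish

Fix a collection of tables. Let $S$ be the tensor product of their additive spaces, and let $D=\dim S$. Draw independent uniform points $t^1,\dots,t^{2N}$ from the product of their table spaces. Put $\epsilon_j=1$ for $j\le N$ and $\epsilon_j=-1$ otherwise. Let $\hat P_+$ and $\hat P_-$ be the empirical laws of the two halves.

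The next lemma turns approximate independence into exact independence, in the manner of Alon et al. (2003).

**Lemma 7** *Let $0<\eta<1$ and $N\ge16D^2/\eta^2$. With probability at least $7/8$, there are laws $P_\pm\ge(1-\eta)\hat P_\pm$ under which every selection of one entry from each table is jointly uniform.*

*Proof:* Let $\chi_0=1,\chi_1,\dots,\chi_{D-1}$ be an orthonormal basis of $S$ under the uniform law $P_0$. Put
$$\phi=\sum_{k\ge1}\Big(\int\chi_k\,d\hat P_+\Big)\chi_k.$$
Then $E\|\phi\|_{L^2}^2=(D-1)/N$. By the product form of (5) and Markov's inequality, $\|\phi\|\le\eta$ with probability at least $15/16$. In that case
$$P_+=(1-\eta)\hat P_++\{\eta-(1-\eta)\phi\}P_0$$
is a probability law that agrees with $P_0$ on every $\chi_k$, and hence on $S$. The same argument gives $P_-$. □

When applying the lemma, we make all entries outside the chosen collection independent and uniform. Both laws then satisfy (1) and have the uniform factual density.

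Any experiment on $G_{ex}$, even a sequential one, reads at most one entry of each table. The probability of each experimental history is a product of assignment probabilities and a probability for those entries. So no such experiment distinguishes $P_+$ from $P_-$, or either of them from the NPSEM law $P_0$.

### 4.2 The mediation graph

**Theorem 8** *In the mediation graph, let $X$ have $n\ge6$ levels, and let $Z$ and $Y$ each have $q\ge\max\{16n^6,2^{n+1}\}$ levels. There is a function $h$ with $\|h\|\le1$ such that:*

(a) *the NPSEM bounds on $Eh$ have width at most $24/n$ at every positive factual density;*

(b) *at the uniform factual density, the expanded model allows a value at least $1-26/n$ and a value at most $-1+26/n$.*

*Consequently $(n-26)/12\le K_{ex}\le K\le4n-1$.*

*Proof:* We use two tables of $n$ entries, namely $Z(x)$ and $Y(x,z_0)$ for a fixed $z_0$. Then $D\le n^2q^2$, so Lemma 7 applies with $N=q^5$ and $\eta=1/n$.

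Let $A_j(t)$ and $B_j(t)$ count the entries at which $t$ agrees with $t^j$ in the first and second tables. For fixed $t$, the $A_j$ are independent binomial variables with parameters $n$ and $1/q$, and
$$E\,q^{(A_j-6)_+}\le1+\sum_{s>6}\binom ns q^{-s}q^{s-6}\le1+2^nq^{-6}.$$
The product of these $2q^5$ expectations is less than $3$. Thus $\sum_j(A_j-6)_+\ge n+1$ has probability at most $3q^{-n-1}$. Take a union bound over the $q^n$ values of each table. Except with probability $6/q$,
$$\sum_j(A_j-6)_+\le n\quad\text{and}\quad\sum_j(B_j-6)_+\le n\qquad\text{for every }t. \tag{11}$$

Fix points satisfying (11) and the conclusion of Lemma 7. Define
$$\begin{aligned}
\phi_j&=A_jB_j-\min(A_j,6)\min(B_j,6)\\
&=A_j(B_j-6)_++(A_j-6)_+\min(B_j,6),
\end{aligned} \tag{12}$$
and put $h=\sum_j\epsilon_j\phi_j/(n^2+6n)$. By (11), $\|h\|\le1$.

For (a), the first term on the second line of (12) is additive in the first table. The second terms sum to at most $6n$. So the distance $\delta_i(h)$ for this table is at most $6/n$, and by symmetry the same holds for the other. Lemma 2 gives $w(h)\le24/n$.

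For (b), evaluate at $t^k$, where $A_k=B_k=n$ and $\phi_k=n^2-36$. The indices $j\ne k$ contribute at most $6$ to each sum in (11). Hence $A_j\le12$ for $j\ne k$, and $\sum_{j\ne k}\phi_j\le108$. It follows that
$$\epsilon_kh(t^k)\ge\frac{n^2-144}{n^2+6n}\ge1-\frac{24}n.$$
The laws of Lemma 7 therefore satisfy $\pm E_{P_\pm}h\ge1-24/n-2\eta$, which is (b).

The lower bound on $K_{ex}$ follows from (a) and (b), and the upper bound on $K$ from Theorem 4. □

### 4.3 Arbitrary graphs

Suppose $V_1,\dots,V_m$ each have $q$ levels and that $n_i\ge q$ for $i\le m$. Apply the sampling scheme of §4.1 to these $m$ tables, with
$$D=D_1\cdots D_m,\qquad N=256D^6.$$
Put
$$\Lambda=6\log(8mN),\qquad R=6\log(12mq)\le\Lambda,\qquad\theta_i=\frac{\Lambda}{\sqrt{n_iq}}.$$
Define the centered agreement in table $i$ between $t$ and $t^j$ by
$$r_{ij}(t)=\frac{\#\{a:t_i(a)=t_i^j(a)\}}{n_i}-\frac1q.$$
As a function of $t_i$, it belongs to $S_i$. Finally, let
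$$\psi(r)=\min\{qr^2,|r|\},\qquad\psi_{ij}=\psi(r_{ij})\,I\{|r_{ij}|\ge\theta_i\}.$$

The following is a random-coding estimate of the kind used in list decoding.

**Lemma 9** *The points $t^1,\dots,t^{2N}$ can be chosen so that:*

(a) *$|r_{ij}(t^k)|<\theta_i$ for all $i$ and all $j\ne k$;*

(b) *for every $t$ and $i$, $\sum_j\psi_{ij}(t)\le R$, and at most $n_i$ indices $j$ satisfy $|r_{ij}(t)|\ge\theta_i$;*

(c) *every $h$ with $\|h\|\le D$ and $\epsilon_kh(t^k)\ge2^{-m}$ for all $k$ has $w_{ex}(h)\ge2^{-m}$.*

*Proof:* For fixed $t$ and $i$, the variables $W_j=n_i\psi(r_{ij}(t))$ are independent. Bernstein's inequality gives
$$\Pr(|r_{ij}|\ge s)\le2\exp\Big(-\frac{n_is^2}{2/q+2s/3}\Big)\le2e^{-n_i\psi(s)/3}.$$
Thus $\Pr(W_j\ge u)\le2e^{-u/3}$. Note also that $n_i\psi(\theta_i)\ge\Lambda$, because $n_i\ge q$ and $\Lambda\ge1$.

The same tail bound holds at $t=t^k$ for $k\ne j$. So (a) fails with probability at most $4mN^2e^{-\Lambda/3}\le1/16$.

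Integrating the tail bound gives $E[e^{W_j/6}I\{W_j\ge\Lambda\}]\le4e^{-\Lambda/6}$. Hence
$$E\exp\Big(\frac{n_i}6\sum_j\psi_{ij}(t)\Big)\le(1+4e^{-\Lambda/6})^{2N}<3.$$
By a union bound, the first assertion of (b) fails with probability at most
$$\sum_i3q^{n_i}e^{-n_iR/6}=\sum_i3(12m)^{-n_i}\le\tfrac14.$$
The second assertion follows from the first, since each such index contributes at least $\Lambda/n_i$ and $R\le\Lambda$.

Lemma 7 applies with $\eta=1/(4D^2)$. When its conclusion holds, a function as in (c) satisfies
$$\pm E_{P_\pm}h\ge(1-\eta)2^{-m}-\eta D\ge2^{-m-1},$$
because $D\ge2^m$. The three failure probabilities sum to less than one. □

**Theorem 10** *Let every variable of $G$ have $q\ge2$ levels. Let $d_1\ge\dots\ge d_m$ be the nonzero in-degrees, with $m\ge2$, and put*
$$\kappa=1+\frac12\sum_{i=3}^m(d_i+1),\qquad\ell=\sum_{i=1}^m(d_i+1)\log q.$$
*Then*
$$(C\ell)^{-m}\,q^\kappa\ \le\ K_{ex}\ \le\ K\ \le\ C\,2^m\ell^2\,q^\kappa.$$
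*In particular, for each fixed $G$, both constants are $q^{\kappa+o(1)}$ as $q\to\infty$.*

*Proof of the upper bound:* Here $n_i=q^{d_i}$ and $D_i\le q^{d_i+1}$. Thus
$$\lambda_i+1\le2q^{(d_i+1)/2},\qquad\log(D_1D_2)\le\ell,\qquad\tau_1\tau_2\le q+\ell\le q\ell.$$
Substitute these into Theorem 5.

*Proof of the lower bound:* Take the points of Lemma 9 and put $\beta=\Lambda/q$. We have $\Lambda\le C\ell$ and
$$\theta_1\le\dots\le\theta_m\le\beta,\qquad\beta\prod_{i\ge3}\theta_i=\Lambda^{m-1}q^{-\kappa}. \tag{13}$$
If $\theta_2>1/2$, then (13) gives $q^\kappa<(2\Lambda)^{m-1}$, and the claim follows from $K_{ex}\ge1$. We therefore assume $\theta_2\le1/2$.

Call an index $j$ *active* at $t$ if either of the following holds:

(i) $|r_{ij}(t)|\ge\theta_i$ for at least two tables $i$;

(ii) $|r_{ij}(t)|\ge\beta$ for at least one table $i$.

Define
$$h(t)=\sum_{j\text{ active at }t}\epsilon_j\prod_{i=1}^mr_{ij}(t).$$
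By Lemma 9(b), $\|h\|\le\sum_in_i\le D$. At $t^k$ the index $k$ is active, and by Lemma 9(a) no other index is. So $h(t^k)=\epsilon_k(1-1/q)^m$, and Lemma 9(c) gives
$$w_{ex}(h)\ge2^{-m}. \tag{14}$$

To bound $\delta_i(h)$, fix all tables except table $i$. The indices made active by the fixed tables alone contribute a function in $S_i$.

Consider any other active index $j$. Among the fixed tables, none reaches $\beta$ and at most one reaches its own threshold. If one does, call it $k$; then also $|r_{ij}|\ge\theta_i$. If none does, choose any $k\ne i$; then $|r_{ij}|\ge\beta$. In both cases,
$$|r_{kj}|<\beta,\qquad|r_{lj}|<\theta_l\quad(l\ne i,k).$$

If $|r_{ij}|\ge\beta$, then $\psi_{ij}=|r_{ij}|$, so $|r_{ij}r_{kj}|\le\beta\psi_{ij}$. Otherwise both agreements lie, in absolute value, between their thresholds and $\beta$. For $|r|\le\beta$ we have
$$r^2=\psi(r)\max\{1/q,|r|\}\le\beta\psi(r),$$
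so in this case $|r_{ij}r_{kj}|\le\beta(\psi_{ij}+\psi_{kj})$.

By the ordering in (13), every such index therefore satisfies
$$\Big|\prod_lr_{lj}\Big|\le\beta\Big(\prod_{l\ge3}\theta_l\Big)\sum_l\psi_{lj}.$$
Summing over $j$ and using Lemma 9(b), we find $\delta_i(h)\le mR\Lambda^{m-1}q^{-\kappa}$. Lemma 2 now gives
$$w(h)\le2m^2\Lambda^mq^{-\kappa}.$$
With (14), this yields $K_{ex}\ge q^\kappa/\{2m^2(2\Lambda)^m\}\ge(C\ell)^{-m}q^\kappa$. □

**Example 3** The mediation graph has $\kappa=1$. This is unchanged by adding a baseline common cause of $Z$ and $Y$, as in Figure 2(a) of RR. If treatment affects that common cause, as in their Figure 2(b), the in-degrees are $3,2,1$ and $\kappa=2$.

The theorem is also informative when $q$ is fixed. For the complete DAG on $M$ binary variables, both constants are $2^{M^2/4+O(M\log M)}$.

## 5 Conclusion

Table 1 collects the bounds.

| Graph and state spaces | Lower bound on $K_{ex}$ | Upper bound on $K$ |
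|---|---|---|
| One vertex with parents | $1$ | $1$ |
| Mediation, $n$ treatment levels, binary $Z,Y$ | $c\log n$ | $C\log^2n$ |
| Mediation, $n$ treatment levels, $Z,Y$ with many levels | $(n-26)/12$ | $4n-1$ |
| Any DAG with $m\ge2$, all variables with $q$ levels | $(C\ell)^{-m}q^\kappa$ | $C2^m\ell^2q^\kappa$ |

*Table 1: The cost of replacing the NPSEM by the expanded model.*

An analyst who accepts interventions on components loses no identified mean by giving up the NPSEM. With a binary treatment and one mediator, the worst-case loss for partially identified means is at most a constant factor. As the state spaces or the graph grow, however, the NPSEM can supply precision that no experiment on the components could confirm.

We have not determined the exact logarithmic factors. We have also not treated continuous variables, or hidden variables that have parents. The means that attain our lower bounds come from random constructions, and the loss may be much smaller for restricted classes of parameters.

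## Appendix: A Binary Mediator and Response

The logarithmic factors in Theorem 5 cannot all be removed. The construction below is a finite version of the logarithmic twist of Kalton and Peck (1979). Its qualitative counterpart in Banach space theory is the existence of a nontrivial twisted sum of $\ell_1$ and $c_0$ (Cabello Sánchez et al., 2003).

**Theorem 11** *In the mediation graph with $n\ge2$ treatment levels and binary $Z$ and $Y$,*
$$c\log n\le K_{ex}\le K\le C\log^2n.$$

*Proof:* The upper bound follows from Theorem 5. Since $K_{ex}\ge1$, it is enough to prove the lower bound for large $n$.

Apply Lemma 9 with $m=q=2$, $n_1=2n$ and $n_2=n$. Then $R$ is an absolute constant and $\theta_1\le\theta_2=O(n^{-1/2}\log n)$. Also $|r_{ij}|\le1/2$, so $\psi(r_{ij})=2r_{ij}^2$. Let $J$ be the largest integer with $2^{-J}\ge\theta_2$, so that $J\ge c\log n$. Define
$$h=\frac1J\sum_{s=1}^J\sum_j\epsilon_j\,r_{1j}r_{2j}\,I\{\max(|r_{1j}|,|r_{2j}|)\ge2^{-s}\}.$$
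By Lemma 9(a) and (b), $h(t^k)=\epsilon_k/4$ and $\|h\|\le D$. Hence $w_{ex}(h)\ge1/4$ by Lemma 9(c).

Fix the second table. The terms with $|r_{2j}|\ge2^{-s}$ form a function in $S_1$. The remaining terms have total absolute value at most
$$\frac1J\sum_j|r_{1j}|\sum_{s\le J:\,2^{-s}\le|r_{1j}|}2^{-s}\ \le\ \frac1J\sum_j\psi_{1j}\ \le\ \frac RJ.$$
The same holds with the tables exchanged. By Lemma 2, $w(h)\le4R/J$, and so $K_{ex}\ge J/(16R)$. □
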